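# Analysis of on-line learning when a student recovers an unlearnable true teacher from a moving teacher

Claude

*Autonomous unpublished manuscript*

## Abstract

A simple perceptron trained on-line on a rule that it cannot represent keeps moving and keeps making mistakes. We consider a student that sees the inputs and one-bit outputs of this moving teacher in order, but no true label and no weight. The inputs are independent unit vectors in $\mathbb R^N$ from an arbitrary unknown distribution, and the true teacher lies in a known class of VC dimension $d$. Suppose that the moving teacher starts from zero and errs on a fraction $w$ of $n$ examples. We prove that the student attains generalization error $w^{2/3}t^{-1/3}+t^{-1}$, up to logarithms of $t=n/(N+d)$. For $9\le N=O(d)$ and $wn\ge d$, this is optimal in the worst case, up to logarithms of $n$. For uniform inputs, a true teacher bounded away from all simple perceptrons, and $n$ subexponential in $N$, the error is $t^{-1}$ up to logarithms. These students search through the class. We also give a polynomial-time student that can run any efficient statistical query algorithm, for any distribution of unit inputs and any label noise.

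## 1 Introduction

In on-line learning, a machine answers one input at a time, receives the correct answer, and adjusts its weights. The rule behind the answers is called the true teacher. When the machine cannot express this rule, the case is called unlearnable, and the machine need never come to rest.

Miyoshi and Okada [1] proposed using such a machine as a moving teacher for a student, which receives the same inputs but has no access to the true teacher. Their motivating examples were simple perceptrons trained on a committee machine or a nonmonotonic perceptron. They solved a model of three noisy linear perceptrons and found that the student can outperform the moving teacher. Urakami, Miyoshi and Okada [2] then treated a nonmonotonic true teacher. In their numerical solution, a perceptron student overtakes the moving teacher only temporarily. Ensembles of moving teachers were studied in [3].

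The subject has returned under the name weak-to-strong generalization [4], usually for teachers whose training has ended. In random feature models the student's error can be as small as the square of the teacher's [5, 6]. In the analysis of [6], however, components of the target beyond the teacher's capacity are not recovered.

This leaves a basic question: how much of an unlearnable rule is contained in the outputs of a moving teacher? At each moment these outputs come from a half-space, so one might expect the nonlinear part of the rule to be lost.

In this paper we show that the whole rule can be recovered. Every class of finite VC dimension is learnable from the outputs of a moving perceptron, under every distribution of unit inputs (Theorem 1). The same statement is false for a teacher at rest, however it was trained. The worst-case learning curve has exponent $1/3$ (Theorem 2). For uniform inputs and rules far from linear, the exponent $1$ of learning from true labels is restored (Theorem 3). Averages involving the true labels can be estimated in polynomial time, even when these labels are noisy (Theorem 4).

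Our starting point is that the errors of an error-correcting machine sum to the change in its weights. This identity is known to make linear moments of predictions and labels agree. It underlies herding [7], the averaging of predictions [8] and gradient equilibrium [9]. We use the fluctuations of the same sum, which carry the nonlinear part of the rule. The general idea of extracting information from a learner's changes also appears in inverse reinforcement learning [10] and in experimental privacy attacks [11]. We know of no earlier distribution-free guarantee for the present problem.

## 2 Model

The inputs $x_0,\dots,x_{n-1}$ are i.i.d. unit vectors in $\mathbb R^N$. The true teacher is a function $f$ in a class $\mathcal H$ of $\pm1$-valued functions of VC dimension at most $d$, where $d\ge1$. We assume the usual measurability conditions. The true labels are $y_m=f(x_m)$, except in Section 4.4.

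The moving teacher outputs $s_m$ and is then updated by

$$B^{m+1}=B^m+\tfrac12(y_m-s_m)x_m. \tag{1}$$

A constant learning rate is absorbed by rescaling $B$. For perceptron learning, $s_m=\operatorname{sgn}(B^m\cdot x_m)$, with $\operatorname{sgn}0=1$. If also $B^0=0$, we call the moving teacher *standard*.

Write $z_\pm=\max(\pm z,0)$, and let $M$ be the number of mistakes of the moving teacher. Squaring Eq. (1) gives, for the standard teacher,

$$\|B^n\|^2+2\sum_{m<n}(y_mB^m\cdot x_m)_-=M\le n. \tag{2}$$

The student observes only the sequence $(x_m,s_m)_{m<n}$ and returns a function $h$. Its generalization error is $\epsilon(h)=\Pr(h(x)\ne f(x))$.

For a confidence parameter $0<\delta<1$, put

$$Q=N+d+\log(1/\delta),\qquad t=n/Q,\qquad \lambda=\log(et).$$

We assume $t\ge1$ whenever $t$ appears. When $d=O(N)$, it is the usual normalized time up to a constant. The letters $c$ and $C$ denote positive absolute constants.

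## 3 Theory

### 3.1 Order parameter

For each candidate $h$, the student can compute the displacement that the moving teacher would have made if $h$ were the true teacher:

$$B_h^m=\tfrac12\sum_{k<m}(h(x_k)-s_k)x_k.$$

In particular, $B_f^m=B^m-B^0$. In view of Eq. (2), define the observable cost

$$W(h)=\|B_h^n\|^2+2\sum_{m<n}\bigl(h(x_m)B_h^m\cdot x_m\bigr)_-. \tag{3}$$

Put $z_m=\frac12(f(x_m)-h(x_m))x_m$. The difference

$$D^m=B_f^m-B_h^m=\sum_{k<m}z_k$$

does not involve the outputs. It is a random walk that takes a unit step whenever $h$ is wrong. Our order parameter is

$$F(h)=\sum_{m<n}|D^m\cdot z_m|.$$

When $z_m\ne0$, we have $D^m\cdot z_m=f(x_m)B_f^m\cdot x_m+h(x_m)B_h^m\cdot x_m$. Also,

$$\sum_mD^m\cdot z_m\le\tfrac12\|D^n\|^2\le\|B_f^n\|^2+\|B_h^n\|^2.$$

Since $|z|=z+2z_-$, we obtain

$$F(h)\le W(f)+W(h). \tag{4}$$

Thus a wrong candidate can have a small cost only if its random walk stays confined. We next show that confinement is exponentially unlikely, whatever the geometry of the steps.

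### 3.2 Confinement of a random walk

Fix arbitrary unit vectors $\xi_1,\dots,\xi_k\in\mathbb R^N$. Let $G_{ji}=\xi_j\cdot\xi_i$ for $i<j$, and $G_{ji}=0$ otherwise. For $0<\eta\le1$, put

$$T=(I+\eta G)^{-1},\qquad P=I-T=\eta TG.$$

The matrix $P$ maps labels to outputs for the linear moving teacher of [1] without noise. The next proof uses the known energy relation for this learning rule [12].

**Lemma 1.** *The operator norm of $P$ is at most $1$, and $\|P\|_{\rm F}^2\ge(\eta k-N)/(2-\eta)$. Every row of $T^{\top}P$ has norm at most $2\sqrt\eta$.*

*Proof.* Given $a\in\mathbb R^k$, start from $w_1=0$ and set

$$p_j=w_j\cdot\xi_j,\qquad e_j=a_j-p_j,\qquad w_{j+1}=w_j+\eta e_j\xi_j.$$

Then $p=\eta Ge$, so $e=Ta$ and $p=Pa$. Define $Ua=w_{k+1}/\sqrt\eta$. Summing the increments of $\|w_j\|^2$ gives $\|Ua\|^2=2e\cdot p+\eta\|e\|^2$, that is,

$$\|a\|^2=\|Ua\|^2+(1-\eta)\|Ta\|^2+\|Pa\|^2.$$

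Hence $P$ and $U$ are contractions. Since $U$ has rank at most $N$, we have $\|U\|_{\rm F}^2\le N$.

The diagonal of $P$ vanishes. For a coordinate vector $a$, therefore, $\|Ta\|^2=1+\|Pa\|^2$ and

$$(2-\eta)\|Pa\|^2=\eta-\|Ua\|^2.$$

Summing over coordinate vectors gives the Frobenius bound. The same identity bounds each column norm of $P$ by $\sqrt\eta$. Reversing the order of the $\xi_j$ gives this bound for the rows. The last claim follows from $T^\top P=P-P^\top P$. ∎

We use Talagrand's convex distance inequality [13]: if $\sigma$ is uniform on $\{\pm1\}^k$ and $A\subset\{\pm1\}^k$ is nonempty, then

$$\mathbb E\exp\bigl(\operatorname{dist}(\sigma,\operatorname{conv}A)^2/16\bigr)\le1/\Pr(A).$$

**Lemma 2.** *Let $g\in\mathbb R^k$, $R>0$ and $\ell\ge1$. Suppose that $2N/k\le\eta\le1$ and $\eta R^2\ell\le2^{-11}$. Then*

$$A=\{\sigma:\ \|G\sigma+g\|_1\le kR,\ \ \|G\sigma+g\|_\infty\le Re^\ell\}$$

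*has probability at most $e^{-\eta k/256}$.*

*Proof.* Assume that $A$ is nonempty, and let $\tau$ be the point of $\operatorname{conv}A$ nearest to $\sigma$. It satisfies both inequalities defining $A$. Put $b=T^\top P\sigma$. Since $\mathbb Eb=0$,

$$\|P\|_{\rm F}^2=\mathbb E\|P\sigma\|^2=\mathbb E\,P\sigma\cdot P(\sigma-\tau)+\eta\,\mathbb E\,b\cdot(G\tau+g). \tag{5}$$

Lemma 1 and Hoeffding's inequality give $\Pr(|b_j|>z)\le2e^{-z^2/(8\eta)}$. With $z_0=\sqrt{8\eta\ell}$, integration gives $\mathbb E(|b_j|-z_0)_+\le z_0e^{-\ell}$. The last term of Eq. (5) is thus at most

$$\eta\Bigl(z_0kR+Re^\ell\sum_j\mathbb E(|b_j|-z_0)_+\Bigr)\le2\eta z_0kR\le\eta k/8.$$

The first term is at most $\|P\|_{\rm F}(\mathbb E\|\sigma-\tau\|^2)^{1/2}$. As $\|P\|_{\rm F}^2\ge\eta k/4$, we get $\mathbb E\|\sigma-\tau\|^2\ge\eta k/16$. Talagrand's and Jensen's inequalities finish the proof. ∎

**Lemma 3.** *Let $\beta$ be uniform on $\{0,1\}^k$, let $g\in\mathbb R^k$, and put $v=G\beta+g$. Let $K\ge N$ be an integer, $\ell\ge\max(1,\log(ek/K))$ and $k\ge4608K\ell$. Then*

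$$\Pr\Bigl(\sum_j\beta_j|v_j|\le\Phi\Bigr)\le2e^{-K},\qquad\text{where }\ \Phi=\frac{c\,k^{3/2}}{\ell\sqrt K}.$$

*Proof.* The number $\phi_j=\min(K|v_j|/\Phi,1)$ is determined by $\beta_1,\dots,\beta_{j-1}$. Since $(1+e^{-\phi})/2\le e^{-\phi/4}$ on $[0,1]$,

$$\mathbb E\exp\Bigl(\tfrac14\sum_j\phi_j-\sum_j\beta_j\phi_j\Bigr)\le1.$$

On the event in question, $\sum\beta_j\phi_j\le K$. Apart from probability $e^{-K}$, this implies $\sum\phi_j\le8K$. There is then a set $O$ of at most $8K$ indices such that

$$\sum_{j\notin O}|v_j|\le8\Phi,\qquad\max_{j\notin O}|v_j|\le\Phi/K. \tag{6}$$

Fix $O$ and condition on the $\beta_j$ with $j\in O$. On the remaining $k'\ge k/2$ indices, $2v=G'\sigma+g'$. Here $G'$ is formed from the remaining unit vectors, $\sigma=2\beta-1$, and $g'$ is fixed.

Apply Lemma 2 with $R=16\Phi/k'$ and $\eta=2304K\ell/k'$. Its hypotheses hold if $c$ is small, and $2\Phi/K\le Re^\ell$. Hence Eq. (6) has probability at most $e^{-9K\ell}$. The number of sets $O$ is at most $(ek/8K)^{8K}\le e^{8K\ell}$. ∎

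### 3.3 Generalization error

We use two standard facts [14]. First, $\mathcal H$ has at most $(ej/d)^d$ patterns on $j\ge d$ points. Second, suppose that a family of sets has at most $S$ patterns on any $2n$ points. Then, with probability at least $1-\delta'$, every member of probability $p\ge C\log(8S/\delta')/n$ has empirical frequency in $[p/2,2p]$ among $n$ i.i.d. points.

**Proposition 4.** *With probability at least $1-\delta$, every $h\in\mathcal H$ with $\epsilon=\epsilon(h)\ge C\lambda^2/t$ disagrees with $f$ on at most $2\epsilon n$ inputs and satisfies*

$$F(h)\ge c\,n\,\epsilon^{3/2}\,t^{1/2}\lambda^{-3/2}. \tag{7}$$

*Proof.* By the two facts, the first claim fails with probability at most $\delta/4$.

For the second claim, toss $n$ fair coins. On heads take the next unused input. On tails take a blank symbol, at which all hypotheses agree and $z=0$. The order parameter of this diluted sequence is a partial sum of $F(h)$, so it suffices to bound it from below. The diluted sequence is i.i.d., with disagreement probability $\epsilon/2$.

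We may generate it by drawing $n$ independent pairs of diluted inputs and selecting one member of each pair by a fair coin. Call a pair *mixed* for $h$ if $h$ is wrong on exactly one member. This has probability $\epsilon(1-\epsilon/2)\ge\epsilon/2$. Apply the second fact to pairs, with $S=(4en/d)^d$. Apart from probability $\delta/4$, every $h$ under consideration has $k\ge\epsilon n/4$ mixed pairs.

Condition on the pairs and fix one of the at most $(2en/d)^d$ patterns of $h$ on them. Condition also on the selections in the pairs that are not mixed. In the $j$th mixed pair, let $\xi_j=f(x)x$ for the member $x$ on which $h$ is wrong, and let $\beta_j$ indicate that this member is selected. The order parameter is then at least $\sum_j\beta_j|(G\beta+g)_j|$, where the fixed vector $g$ collects the contributions of the other pairs.

Lemma 3 with $K=\lceil4Q\lambda\rceil$ and $\ell=\lambda$ gives Eq. (7). Summed over the patterns, the failure probability is at most $2(2en/d)^de^{-K}\le\delta/2$. ∎

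## 4 Results and discussion

### 4.1 Arbitrary input distributions

**Theorem 1.** *Let $\hat h$ minimize $W$ over $\mathcal H$. For every distribution of unit inputs and every $f\in\mathcal H$, the following holds with probability at least $1-\delta$, simultaneously for all real output sequences $(s_m)$:*

$$\epsilon(\hat h)\le C\lambda\Bigl(\frac{W(f)}n\Bigr)^{2/3}t^{-1/3}+\frac{C\lambda^2}t. \tag{8}$$

*For the standard moving teacher, $W(f)/n=M/n\le1$.*

*Proof.* Eq. (4) gives $F(\hat h)\le2W(f)$. Combine this with Proposition 4, whose event depends only on the inputs. The last statement is Eq. (2). ∎

The error of the student therefore tends to zero even if the moving teacher is wrong half of the time. No margin is required. Since Eq. (8) involves the dimension only through $t$, it remains informative in the thermodynamic limit.

The same student tolerates an unknown initial vector and output noise. Suppose that $s_m=\operatorname{sgn}(B^m\cdot x_m+\nu_m)$. The calculation behind Eq. (2) gives

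$$W(f)=M+2\sum_m(s_mB_f^m\cdot x_m)_-\le M+2\sum_m|B^0\cdot x_m+\nu_m|.$$

Take Gaussian $B^0$, noise variance $\sigma_B^2$ and learning rate $\eta_B$ as in [1]. After rescaling, $\mathbb EW(f)/n\le1+2\sqrt{1+\sigma_B^2}/\eta_B$. The student need not know any of these parameters.

The motion of the teacher is essential. Let $N\ge2$, let the inputs be uniform on $d=64N$ points, and let $\mathcal H$ consist of all labelings of these points. Suppose that all outputs come from a single vector $B$, chosen in any way from the labeled data. The vector produces one of at most $(ed/N)^N$ sign patterns. For uniformly random $f$, Hoeffding's inequality shows that any student reaches error $1/4$ with probability at most $(ed/N)^Ne^{-d/8}\le e^{-2N}$, however large $n$ is.

### 4.2 Optimality of the learning curve

**Theorem 2.** *Let $0<w\le1$ and $1\le d\le wn$. In each case below, there are a distribution of unit inputs and a class $\mathcal H$ of VC dimension at most $d$ with two properties. The standard moving teacher has $\mathbb EM\le wn$ for all $f\in\mathcal H$. Every student, even a randomized one that knows the distribution, has for some $f\in\mathcal H$ an expected generalization error of at least*

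*(a) $c\,w^{2/3}(d/n)^{1/3}$, if $N\ge4d+1$;*

*(b) $c\,w^{2/3}(d/n)^{1/3}/\log^2(en)$, if $N\ge9$.*

For $9\le N=O(d)$, this matches Theorem 1, taken with $\delta=1/n$, up to powers of $\log n$. In the construction, the unknown labels drive a random walk inside an interval on which the outputs do not depend on its position.

*Proof.* **A four-dimensional cell.** Take orthonormal vectors $u,e_1,e_2,e_3$ and $0<\alpha\le1/8$. Put

$$a=\sqrt{1-\alpha^2},\qquad b=\sqrt{1-a^2/2},\qquad\mu=1/256.$$

Each unit vector $p$ in the table stands for the input $-p$ with true label $-1$. Thus $p$ is added to $B$ exactly when it is presented and $B\cdot p\le0$.

| Name | Vector | Probability of each |
|---|---|---|
| pumps | $\pm ae_1+\alpha u$ | $\mu$ |
| boosters | $\pm ae_2+\alpha u$ | $1/4$ |
| stoppers | $\pm\frac a2e_2+\sqrt{1-a^2/4}\,e_3$ | $\alpha^2$ |
| starter | $\frac a2(e_1+e_2)+bu$ | the remainder, at least $1/4$ |

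There are two further inputs, the *probes* $u$ and $-u$. Each has probability $\mu\alpha$, and both have the same unknown label $\theta\in\{\pm1\}$.

Write $r=B\cdot u$ and $B_i=B\cdot e_i$. Suppose that the first example is the starter, so that $r=b$ and $B_1=B_2=a/2$. As long as

$$b\le r<a^2/(2\alpha), \tag{9}$$

taking inner products gives the following rules.

1. The starter is not added again, since its inner product with $B$ is at least $b^2-a^2/2>0$.
2. Exactly one pump would be added. It reverses $B_1=\pm a/2$ and raises $r$ by $\alpha$.
3. Until a stopper is added, the boosters act in the same way on $B_2$, and exactly one stopper would be added. That stopper sets $B_2=0$. Afterwards no booster or stopper is added.
4. The output on $\pm u$ is $\pm1$. The probe $-\theta u$ lowers $r$ by $1$, and the other probe has no effect.

Under these rules the outputs do not depend on $\theta$. We estimate probabilities for the process that follows the rules forever. It agrees with the true process until Eq. (9) fails.

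Before the stopper is added, call a step *active* if it adds a pump or a booster, or presents a probe. The types of the active steps are i.i.d., and a probe has probability at most $\alpha/16$ among them. The maximal inequality for averages of i.i.d. nonnegative variables states that $\Pr(\sup_j\bar X_j>z)\le\mathbb EX_1/z$. So, with probability at least $3/4$, the first $j$ active steps contain at most $\alpha j/4$ probes for every $j$. On this event, after $j$ active steps,

$$\alpha j/2\le r-b\le\alpha j\qquad\text{for both values of }\theta.$$

The number of active steps before the stop is independent of their types and is geometric with parameter of order $\alpha^2$. It lies in $[1/(5\alpha^2),1/(4\alpha^2)]$ with probability at least $c$. Hence, with probability at least $c$, Eq. (9) holds up to the stop, and at the stop

$$0.1\le\alpha(r-b)\le0.25\qquad\text{for both values of }\theta. \tag{10}$$

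After the stop, $r$ is a martingale with variance at most $2\mu\alpha$ per step. By Kolmogorov's inequality, it moves by more than $0.1/\alpha$ within $1/(8\alpha^3)$ steps with probability at most $1/8$. Since $\alpha+0.35<a^2/2$, smaller movements preserve Eq. (9). Thus, with probability at least $c$, the first $\lfloor1/(8\alpha^3)\rfloor$ outputs of the cell are identical for $\theta=1$ and $\theta=-1$.

**Part (a).** Place $d$ cells in orthogonal subspaces, with independent uniform labels $\theta_i$, and choose each cell with probability $w/d$. Give the remaining probability to one more orthogonal input with label $+1$, on which the teacher never errs. Then $\mathbb EM\le wn$.

Set $\alpha=\frac18(d/wn)^{1/3}$. A given cell is visited more than $1/(8\alpha^3)=64wn/d$ times with probability at most $1/64$, independently of its internal sequence. So, with probability at least $c$, the inputs are such that reversing $\theta_i$ changes no observation. The student is then wrong on the probe $u$ of that cell with probability $1/2$. Summing over the cells gives expected error at least $cw\alpha$.

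**Part (b).** By (a) with one cell, we may assume that $d$ exceeds a large constant. We use one cell, chosen with probability $w$, and add a controller that keeps $r$ in range while revealing little. Put $L=\log(en)$ and

$$\alpha=\frac{c_1}{L^2}\Bigl(\frac d{wn}\Bigr)^{1/3},\qquad\tau=\Bigl\lfloor\frac{c_2}{\alpha^3L}\Bigr\rfloor,\qquad g=\frac{10^{-3}}{\alpha\tau},\qquad\nu=\frac{C_3L}\tau.$$

Choose $c_2$ small, $C_3$ large, and then $c_1$ small. Then $g\le\mu\alpha$, the ratio $g/\alpha$ is small, and $\nu\le\min(\alpha^2,4g/\alpha)$.

Take new axes $e_4,\dots,e_7$. Let $v=\frac a2e_4+b'e_5$, with $b'>0$ chosen so that $\|v\|^2=1-4\alpha^2$. Extend the table as follows.

| Name | Vector | Probability of each |
|---|---|---|
| regulators | $\pm ae_4+\alpha u$ | $4g/\alpha$ |
| switches | $\pm v+2\alpha u$ | $\nu$ |
| offset | $-e_5/(3b')+\sqrt{1-1/(9b'^2)}\,e_6$ | $1/8$ |

Replace the probes by $d$ pairs $\pm u_i$ with independent uniform labels $\theta_i$, each probe having probability $(\mu\alpha+g)/d$. The $u_i$ are distinct unit vectors in the plane of $u$ and $e_7$. We take them so close to $u$ that, up to time $n$, Eq. (9) implies $B\cdot u_i>0$, and that the drift of $\alpha r$ over $\tau$ steps changes by less than $10^{-6}$.

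With probability at least $c$, the first two examples in the cell are the starter and the offset, no switch appears before the stop, and Eqs. (9) and (10) hold up to and at the stop. This follows from the earlier argument, since the first stop or switch is a stop with probability at least $1/3$, independently of the preceding steps.

The offset is never added again, since its inner product with $B$ stays at least $2/3$. The controller has three states, given by the value of $(B_4,B\cdot v)$:

$$\text{off}:\ (0,-\tfrac13),\qquad\text{on}_+:\ (\tfrac a2,\ \tfrac23-4\alpha^2),\qquad\text{on}_-:\ (-\tfrac a2,\ \tfrac16-\tfrac72\alpha^2).$$

While $0.09\le\alpha r\le0.32$, its only transitions are the following.

- The switch $v+2\alpha u$ takes off to on$_+$, exactly when $\alpha r\le1/6$.
- The switch $-v+2\alpha u$ takes on$_+$ to off.
- One regulator takes on$_+$ to on$_-$, and the other takes it back.

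Again we let the process follow these rules forever. Divide the steps of the cell after the stop into windows of length $\tau$. Freedman's inequality [15] states that a martingale with increments at most $2$ in absolute value and total conditional variance at most $V$ ever deviates by $z$ with probability at most $2e^{-z^2/(2V+2z)}$. The variance of $r$ per step is at most $C\alpha$. Hence, with probability at least $1/2$, two statements hold in each of the first $n$ windows.

(i) After $j$ steps of the window, of which $T_{\rm on}$ are spent in the on states, the change in $\alpha r$ is within $2\cdot10^{-5}$ of $10^{-3}(4T_{\rm on}-j)/\tau$.

(ii) A switch or regulator of probability $p$ is added $pT'$ times, up to an error $p\tau/100$. Here $T'$ counts the steps at which it would be added if presented.

By (i), $\alpha r$ moves by at most $0.004$ in a window. Additions of the two switches alternate, and so do those of the two regulators. If $\alpha r\le1/6$ throughout a window, (ii) gives $T_{\rm off}\le T_{\rm on}+0.03\tau$, so $r$ increases over the window. If $\alpha r>1/6$ throughout, at most one switch is added. Then (ii) gives $T_{{\rm on}_+}\le0.02\tau$ and $T_{{\rm on}_-}\le0.05\tau$, so $r$ decreases. By induction, every window starts with $\alpha r\in[0.1,0.26]$. Thus, for every $\theta$, the rules remain valid up to time $n$ with probability at least an absolute constant $c_0$.

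On this event the outputs are a fixed function of the inputs and of the outputs at the switches. The expected number of switch examples is $2\nu wn$. For small $c_1$, their number exceeds $d/10$ with probability at most $c_0/4$. Otherwise, given the inputs and its own randomness, the student has at most $2^{d/10}$ possible answers on this event.

The probability that one of these answers is correct on three quarters of the $u_i$ is at most $2^{d/10}e^{-d/8}\le c_0/4$. So the error is at least $w\mu\alpha/4$ with probability at least $c_0/2$. ∎

### 4.3 Uniform inputs

Now let $x$ be uniform on the sphere, the normalized form of the inputs in [1, 2]. We measure the distance of $f$ from the simple perceptrons by

$$\kappa=\sqrt N\min_{\|u\|=1}\mathbb E\,(f(x)\,u\cdot x)_-\ \le1.$$

In place of $W$, the student minimizes

$$V(h)=\max_{I\subset\{0,\dots,n-1\},\ |I|\ge N}\ \frac{\sum_{m\in I}|B_h^m\cdot x_m|}{|I|\sqrt{\log(en/|I|)}}.$$

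**Theorem 3.** *Let the inputs be uniform on the sphere, let $\kappa>0$, and assume $\log(n/\delta)\le N$. Let the moving teacher use perceptron learning from a fixed unknown $B^0$, and put $l=\|B^0\|/\sqrt N+1/\kappa$. With probability at least $1-3\delta$, a minimizer $\hat h$ of $V$ over $\mathcal H$ satisfies*

$$\epsilon(\hat h)\le C\,l^2\lambda^4/t.$$

*Proof.* Put $r_0=\sqrt N/\kappa$ and $\gamma=\kappa^2/5$. The increment of $\|B\|^2$ is always at most $1$. When $\|B\|\ge r_0$, it is at most $X=1-2r_0(f(x)\,u\cdot x)_-$, where $u=B/\|B\|$.

We have $X\le1$, $\mathbb EX\le-1$ and $\mathbb EX^2\le5/\kappa^2$. From $e^z\le1+z+z^2$ for $z\le1$, it follows that $\mathbb Ee^{\gamma X}\le1$. Hence

$$\mathbb Ee^{\gamma\|B^m\|^2}\le e^{\gamma\|B^0\|^2}+m\,e^{\gamma(r_0^2+1)}.$$

By Markov's inequality and a union bound, $\max_{m<n}\|B_f^m\|\le Cl\sqrt N$ apart from probability $\delta$.

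Let $\zeta_m$ be the component of $\sqrt Nx_m$ along $B_f^m$, using a fixed direction if $B_f^m=0$. By rotational symmetry the $\zeta_m$ are i.i.d. Their even moments are at most the Gaussian ones, so $\mathbb Ee^{\zeta_m^2/4}\le\sqrt2$. The probability that some set $I$ of size $k\ge N$ has $\sum_I\zeta_m^2>12k\log(en/k)$ is therefore at most

$$\sum_{k\ge N}(\sqrt2e^{-2})^k\le e^{-N}\le\delta.$$

Outside these two events, Cauchy–Schwarz gives $V(\hat h)\le V(f)\le Cl$.

Suppose that $\epsilon=\epsilon(\hat h)\ge C\lambda^2/t$ and that the event of Proposition 4 holds. The disagreements lie in a set of size $\min(n,\lceil2\epsilon n\rceil)\ge Q$. Hence $F(\hat h)\le Cl\epsilon n\sqrt\lambda$. Comparison with Eq. (7) completes the proof. ∎

Consider the nonmonotonic true teacher of [2], $f(x)=\operatorname{sgn}(y(y-a)(y+a))$, where $y=A\cdot x$, $\|A\|=\sqrt N$ and $a>0$ is fixed. These functions are combinations of three half-spaces, so $d=O(N)$. The definition of $\kappa$ involves only two coordinates of $\sqrt Nx$. They converge to independent Gaussians, for which the expectation is positive in every direction, so $\kappa$ is bounded below for large $N$.

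Thus the student's error is $O(t^{-1}\log^4t)$ as $t$ grows. The perceptron student of [2], given the same kind of observations, eventually returns to the error of the moving teacher.

### 4.4 Noisy labels and polynomial time

The preceding students search through $\mathcal H$ and assume exact labels. We now remove both restrictions, at the cost of a larger polynomial number of examples.

**Theorem 4.** *Let $(x_m,y_m)$ be i.i.d. from any distribution with $\|x\|=1$ and $y=\pm1$, and let the moving teacher be standard. From $(x_m,s_m)_{m<n}$, a randomized student computes real numbers $\tilde y_m$ in polynomially many arithmetic operations such that, for every fixed function $\phi$ with $|\phi|\le1$,*

$$\mathbb E\,\Bigl|\frac1n\sum_m\tilde y_m\phi(x_m)-\mathbb E[y\phi(x)]\Bigr|\le C\rho,\qquad\rho=(N^4/n)^{1/12}.$$

*Proof.* If $\rho>1/4$, take $\tilde y_m=0$. Otherwise put

$$\gamma=\rho^2/N,\qquad L=\lceil n\gamma\rceil,\qquad J=\lfloor n/(2L)\rfloor-1.$$

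Then $\sqrt n/\gamma\le\rho^2L$ and $J\ge n/(4L)\ge N/(8\rho^2)$. By Eq. (2), $\|B^m\|\le\sqrt n$ for all $m\le n$.

*Step 1: removing the directions in which $B$ may be large.* Let $\psi(z)=z$ for $z\le0$ and $\psi(z)=\log(1+z)$ for $z>0$. The function $\sum_m\psi(s_mv\cdot x_m)-\|v\|^2$ is $2$-strongly concave and has an $(n+2)$-Lipschitz gradient. Gradient ascent therefore finds in polynomial time a point $v$ with gradient norm at most $1$.

Put $q_m=s_mv\cdot x_m$ and $a_m=1/(1+(q_m)_+)$. Then $\|\sum_ma_ms_mx_m-2v\|\le1$. Taking the inner product with $v$ gives $2\|v\|^2+\sum_m(q_m)_-\le n+\|v\|$. Hence

$$\|v\|\le\sqrt n,\qquad\sum_m(q_m)_-\le2n,\qquad\Bigl\|\sum_ma_ms_mx_m\Bigr\|\le3\sqrt n.$$

Define

$$K=\frac1n\sum_ma_mx_mx_m^\top,\qquad\Pi=K(K+\gamma I)^{-1},\qquad\omega_m=x_m\cdot(I-\Pi)x_m\in[0,1].$$

Let $\mathcal M$ be the set of mistakes. Since $\sum_{\mathcal M}q_m=-B^n\cdot v\le n$, we have $\sum_{\mathcal M}1/a_m\le4n$. Also, $\sum_ma_m\omega_m=n\operatorname{tr}K(I-\Pi)\le n\rho^2$. By Cauchy–Schwarz,

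$$\sum_{\mathcal M}\omega_m\le\sum_{\mathcal M}\sqrt{\omega_m}\le2n\rho. \tag{11}$$

For $\|b\|\le\sqrt n$, put $\hat\ell(b)=\frac1n\sum_m(y_mb\cdot x_m)_-$ and $\ell(b)=\mathbb E(yb\cdot x)_-$. Since $\sum_m(s_mb\cdot x_m)_-=n\hat\ell(b)+b\cdot B^n$,

$$\sum_ma_m|b\cdot x_m|\le b\cdot\sum_ma_ms_mx_m+2\sum_m(s_mb\cdot x_m)_-\le n\bigl(5+2\hat\ell(b)\bigr).$$

Using $\Pi^2\preceq K/\gamma$ and $|b\cdot x_m|\le\sqrt n$, we get $\|\Pi b\|^2\le\rho^2L(5+2\hat\ell(b))$.

Symmetrization and contraction [14] give $\mathbb E\sup_b(\hat\ell(b)-\ell(b))\le2n^{-1/2}\,\mathbb E\|\sum_m\sigma_mx_m\|\le2$, where the $\sigma_m$ are random signs. Eq. (2) gives $\sum_{m<n}\mathbb E\ell(B^m)\le n/2$. Therefore

$$\sum_{m<n}\mathbb E\|\Pi B^m\|^2\le10n\rho^2L. \tag{12}$$

*Step 2: the estimate.* Choose a starting time uniformly in $\{0,\dots,L-1\}$, and from there form $J$ consecutive blocks of length $2L$. Let $\chi_m$ be $1$ on the first half of each block, $-1$ on the second half, and $0$ outside the blocks. Let $S_j$, $Y_j$ and $\Psi_j$ be the sums over block $j$ of $\chi_ms_mx_m$, $\chi_my_mx_m$ and $\chi_m\phi(x_m)x_m$, respectively. A bar denotes the average over all $n$ steps. Define

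$$\tilde y_m=s_m\omega_m+x_m\cdot\Pi\,\overline{sx}+\frac n{2LJ}\,\chi_m\,x_m\cdot\Pi S_{j(m)},$$

where $j(m)$ is the block containing $m$. Then

$$\overline{\tilde y\phi}=\overline{s\omega\phi}+\overline{\phi x}\cdot\Pi\,\overline{sx}+\frac1{2LJ}\sum_j\Psi_j\cdot\Pi S_j. \tag{13}$$

We replace $s$ by $y$ and $S_j$ by $Y_j$ on the right, keeping $\Pi$ fixed. The first term changes by at most $4\rho$, by Eq. (11). The second changes by at most $2\|B^n\|/n\le2/\sqrt n$.

For the third term, Eq. (1) gives $Y_j-S_j=2(2B^{\rm middle}-B^{\rm start}-B^{\rm end})$. Each time is the boundary of a half-block with probability at most $1/L$, independently of the data. Hence Eq. (12) gives $\mathbb E\sum_j\|\Pi(Y_j-S_j)\|^2\le Cn\rho^2$. The signs $\chi_m$ sum to zero in each block, so $\mathbb E\sum_j\|\Psi_j\|^2\le n$. Since $2LJ\ge n/2$, the third term changes by at most $C\rho$ in mean.

After the replacement, Eq. (13) equals $\operatorname{tr}((I-\Pi)Z_1)+\operatorname{tr}(\Pi Z_2)$, where

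$$Z_1=\overline{y\phi\,xx^\top},\qquad Z_2=\overline{yx}\;\overline{\phi x}^{\top}+\frac1{2LJ}\sum_jY_j\Psi_j^\top.$$

Let $Z=\mathbb E[y\phi\,xx^\top]$. Its trace is $\mathbb E[y\phi]$, because $\|x\|=1$. Given the starting time, the blocks are independent, and

$$\mathbb EY_j\Psi_j^\top=2L\bigl(Z-\mathbb E[yx]\,\mathbb E[\phi x]^\top\bigr),\qquad\mathbb E\|Y_j\|^2\|\Psi_j\|^2\le CL^2.$$

Consequently $\mathbb E\|Z_i-Z\|_{\rm F}\le C/\sqrt J$ for $i=1,2$. Both $\Pi$ and $I-\Pi$ have Frobenius norm at most $\sqrt N$, so the remaining error is at most $C\sqrt{N/J}\le C\rho$ in mean. ∎

A statistical query algorithm [16] accesses the data only through $q$ adaptively chosen expectations of functions of $(x,y)$ bounded by $1$, each required to accuracy $\tau\le1$. Such a function has the form $\phi_0(x)+y\phi(x)$, so Theorem 4 and an ordinary sample average estimate its expectation.

To handle adaptivity, round each estimate on a grid of spacing $\tau$ with a fresh uniform shift. For a fixed query, the result differs from the rounded true value with probability at most $C\rho/\tau$. The run that receives the rounded true values is independent of the sample, so a union bound applies to its $q$ queries. Thus **every efficient statistical query algorithm can be run in polynomial time from the outputs of a standard moving teacher**, with $n=CN^4(q/\tau\delta)^{12}$ examples and additional failure probability $\delta$.

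## 5 Conclusion

For i.i.d. unit inputs, the ordered one-bit outputs of a moving perceptron suffice to learn any true teacher from a known class of finite VC dimension, including rules that the perceptron cannot express. For a teacher started from zero, with $9\le N=O(d)$ and error rate $w\ge d/n$, the optimal worst-case generalization error is $w^{2/3}(d/n)^{1/3}$ up to logarithmic factors. Under the conditions of Theorem 3, the error decays as $1/t$ up to logarithms. We have not determined the optimal dependence on $N$ when $N\gg d$, or the optimal exponent for noisy labels.
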